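\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{conjecture}{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp buffer thresholds for the diffusion limit of Markov chains
with log-linear interaction on an infinite graph}
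\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Puhalskii and Shcherbakov proved that queues with a log-linear interaction
of strength $1/n$ on a finite graph converge, under diffusion scaling, to
reflected Ornstein--Uhlenbeck processes when the buffer size satisfies
$\sqrt n\ll N_n\ll n$. We determine how far the upper restriction can be
relaxed on graphs of bounded degree, for uniformly bounded scaled initial
conditions. The limit holds for all such graphs and all interaction
parameters if and only if $N_n=o(n\log n)$. It can fail only if the graph is
infinite and the interaction is cooperative and supercritical. In that case
the necessary and sufficient condition on $\Z^d$ is $N_n=o(n^2)$. On a
regular tree of degree at least three it is
$N_n/n-\gamma\log n\to-\infty$, with an explicit constant $\gamma$, except
for a sequence of ratios of the parameters at which a term
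$\gamma\log\log n$ must also be subtracted. Well above these thresholds any
given buffer fills up instantly on the diffusion time scale, although the
limit equation is linear and does not explode.
}
\end{abstract}

\section{Introduction}
\label{intro}

The subject of this paper is a system of finite-buffer queues placed at the
vertices of a graph. Each queue is served at unit rate, and the logarithm of
its arrival rate is a linear function of its own length and the lengths of
the adjacent queues. For a finite graph, Puhalskii and Shcherbakov~\cite{PS}
obtained a heavy traffic limit of this system, in which the interaction is
of order $1/n$ and the buffer size $N_n$ is large compared with $\sqrt n$
but small compared with $n$.

Queue lengths in this limit are of order $\sqrt n$, so one might expect an
upper bound on the buffer size to be superfluous. We show that this is true
on finite graphs and can be false on infinite ones. A rare fluctuation far
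away may fill a few buffers and start a wave whose speed is exponential in
$N_n/n$. The diffusion limit survives only if no such wave arrives in time.
We find the exact condition for this on lattices and on regular trees. The
trees show that a theorem covering all graphs of bounded degree can improve
the bound of~\cite{PS} by a factor of $\log n$, and by no more.

\section{The model}
\label{model}

Let $G=(V,E)$ be a connected graph, finite or countably infinite, with
degrees at most $D$, where $D\ge2$. We write $u\sim v$ for adjacent
vertices, $\dist$ for the graph distance, and $\cB(v,r)$ for the closed ball
of radius $r\ge0$ about $v$. The growth function of $G$ is
\[
b(r)=\max_{v\in V}|\cB(v,r)|.
\]
Let $\A$ be the adjacency matrix of $G$, and let $\nu(G)$ be the supremum of
the principal eigenvalues of the finite connected induced subgraphs of $G$.
It equals $2d$ for $\Z^d$ and $2\sqrt q$ for the regular tree of degree
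$q+1$, see~\cite{MW}. Given real $\alpha$ and $\beta$, put
\[
\HH=\alpha\mathbf I+\beta\A,\qquad \kappa=|\alpha|+|\beta|D+1 .
\]

For $n\ge1$ let $Q^n$ be the Markov process on $\{0,1,\dots,N_n\}^V$ which,
in state $\bx$, makes the transitions
\begin{equation}
\label{rates}
\begin{aligned}
\bx&\to\bx+\be_v&&\text{at rate } e^{(\HH\bx)_v/n},&&\text{if }x_v<N_n,\\
\bx&\to\bx-\be_v&&\text{at rate } 1,&&\text{if }x_v>0,
\end{aligned}
\end{equation}
where $\be_v$ is the indicator of $v$. For fixed $n$ the rates are bounded
and of finite range, so the process is well defined, see~\cite{Liggett}. Put
\[
X^n(t)=\frac{Q^n(nt)}{\sqrt n},\qquad Y^n(t)=\frac{Q^n(nt)}{n},\qquad
L_n=\frac{N_n}{n}.
\]
Throughout the paper the initial conditions are deterministic and
\begin{equation}
\label{standing}
N_n/\sqrt n\to\infty,\qquad \sup_{n,v}X^n_v(0)<\infty,\qquad
X^n_v(0)\to X_v(0)\quad\text{for each }v\in V.
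\end{equation}
We call the interaction \emph{supercritical} if
\begin{equation}
\label{super}
\beta>0\quad\text{and}\quad\alpha+\beta\nu(G)>0 .
\end{equation}

The model goes back to Shcherbakov and Yambartsev~\cite{SY12}. On a finite
graph with unlimited buffers it was studied in~\cite{SV} and~\cite{JVS}. By
\cite[Theorem 2.3]{JVS}, for $\alpha<0$ that chain is positive recurrent
exactly when $\beta<\beta_{cr}:=-\alpha/\nu(G)$. A diffusion limit without
reflection, for spins of both signs on a finite graph, was obtained
in~\cite{SY16}, with no upper restriction on the range of the spins. The
result we start from is \cite[Theorem 3.1]{PS}: if $G$ is finite,
\eqref{standing} holds and $N_n/n\to0$, then $X^n$ converges in distribution
to the process $X$ defined in Section~\ref{main}. Infinite graphs of bounded
degree are mentioned in~\cite{PS} as a possible setting, but are not treated
there. Scaling limits on infinite graphs for a different class of particle
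systems can be found in~\cite{CCV}.

The following heuristic explains our results. Under~\eqref{super}, a given
group of queues fills its buffers within time $nT$ with probability about
$e^{-cn}$. The nearest group which does so lies at a distance $R$ with
$\log b(R)\approx cn$. Full buffers then spread at a speed of about
$e^{c'L_n}$. Comparing the speed with $R$ suggests that the critical $L_n$
is of order $n$ on a lattice and of order $\log n$ on a tree.

This balance between nucleation and growth is familiar from the work of
Dehghanpour and Schonmann~\cite{DS} and Cerf and Manzo~\cite{CM} on
two-state lattice models. Instantaneous blow-up caused by remote
fluctuations is known for stochastic heat equations with superlinear
drift~\cite{FKN}. We also borrow the merging of nearby clusters from
bootstrap percolation~\cite{AL}, and the use of stationary profiles as
obstacles to a front from the theory of lattice reaction--diffusion
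equations~\cite{Keener}. No results of these papers are used in the proofs.
The main new step is to find the speed of the front on a tree up to a
constant factor. When $\alpha<0$, a queue resists its own growth, and the
speed is determined by several generations of the tree acting together.

Section~\ref{main} defines the limit process and states the results.
Section~\ref{upper} proves convergence by means of upper barriers.
Section~\ref{lower} constructs the waves and settles the case of lattices.
Trees are treated in Section~\ref{tree}, and Section~\ref{problem} contains
an open problem.

\section{The limit process and the main results}
\label{main}

For a rightcontinuous function $\psi$ with lefthand limits, let
\begin{equation}
\label{Gamma}
\Gamma(\psi)(t)=\psi(t)-0\wedge\inf_{s\le t}\psi(s)
\end{equation}
be its Skorohod reflection. The map $\Gamma$ is Lipschitz with constant $2$
for the uniform norm on any $[0,t]$. If $\psi_1-\psi_2$ is nonnegative and
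nondecreasing, then $\Gamma(\psi_1)\ge\Gamma(\psi_2)$.

Fix $o\in V$. For families $\psi=(\psi_v,\,v\in V)$ and $x=(x_v,\,v\in V)$
of such functions, put
\[
\|\psi\|_t=\sum_{v\in V}(2D)^{-\dist(o,v)}\sup_{s\le t}|\psi_v(s)|,\qquad
\Phi_\psi(x)_v=\Gamma\Big(\psi_v+\int_0^{\cdot}(\HH x(s))_v\,ds\Big).
\]
The weights sum to at most $2$, and another choice of $o$ gives an
equivalent norm. The weights of adjacent vertices differ by a factor of at
most $2D$, so for some constant $C_0$,
\[
\|\Phi_\psi(x)-\Phi_{\psi'}(x')\|_t\le
2\|\psi-\psi'\|_t+C_0\int_0^t\|x-x'\|_s\,ds .
\]
By Picard iteration, if $\|\psi\|_T<\infty$, then $\Phi_\psi$ has a unique
fixed point $\Psi(\psi)$ of finite norm on $[0,T]$. By Gronwall's
inequality, for families of finite norm,
\begin{equation}
\label{stable}
\begin{aligned}
\|\Psi(\psi)-\Psi(\psi')\|_T&\le2e^{C_0T}\|\psi-\psi'\|_T,\\
\|x-\Psi(\psi)\|_T&\le e^{C_0T}\|x-\Phi_\psi(x)\|_T .
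\end{aligned}
\end{equation}
Let $B=(B_v,\,v\in V)$ be independent standard Brownian motions, and let
$X=\Psi(X(0)+\sqrt2B)$. This process is defined for all times, is
nonnegative, and solves
\[
dX_v(t)=\big(\alpha X_v(t)+\beta(\A X(t))_v\big)\,dt+\sqrt2\,dB_v(t)
+d\phi_v(t),\qquad v\in V,
\]
where $\phi_v$ is nondecreasing and grows only when $X_v=0$.

We say that \emph{the diffusion limit holds on $[0,T]$} if, for every finite
$F\subset V$, the process $(X^n_v,\,v\in F)$ converges in distribution in
$\D([0,T],\R^F)$ to $(X_v,\,v\in F)$. We say that it \emph{holds} if it
holds on every $[0,T]$. At the other extreme, the system is \emph{saturated
at time $T$} if
\[
Q^n_v(nT)/N_n\to1\quad\text{in probability, for every }v\in V.
\]
In this case $X^n_v(T)\to\infty$ in probability, and the diffusion limit
fails.

The first two theorems relate the admissible buffer size to the growth of
the graph. Recall that \eqref{standing} is always assumed.

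\begin{theorem}
\label{the:1}
The diffusion limit holds in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ is finite, or $\beta\le0$;
\item[(ii)] $\beta>0$ and $\alpha+\beta\nu(G)\le0$;
\item[(iii)] $\beta>0$ and $\log b(e^{\beta DL_n})=o(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{the:2}
Let $G$ be infinite and vertex-transitive, and let \eqref{super} hold. There
is $s=s(G,\alpha,\beta)>0$ with the following property. If
\[
\liminf_{n\to\infty}\frac1n\log b(e^{sL_n})>0,
\]
then the system is saturated at some finite time. If this lower limit is
infinite, then the system is saturated at every time $T>0$.
\end{theorem}

On lattices the two conditions match.

\begin{theorem}
\label{the:3}
Let $G=\Z^d$, $d\ge1$, or more generally let $G$ be an infinite
vertex-transitive graph with $b(r)=O(r^d)$ for some $d$. Let \eqref{super}
hold.
\begin{enumerate}
\item[(a)] The diffusion limit holds if and only if $N_n/n^2\to0$.
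\item[(b)] If $N_n/n^2$ is bounded away from $0$ and $\infty$, then there
are $0<T_1<T_2<\infty$ such that the diffusion limit holds on $[0,T_1]$ and
the system is saturated at time $T_2$.
\item[(c)] If $N_n/n^2\to\infty$, then the system is saturated at every time
$T>0$.
\end{enumerate}
\end{theorem}

Now let $G$ be the regular tree of degree $q+1$, $q\ge2$, and let
\eqref{super} hold, that is, $\beta>0$ and $\alpha>-2\beta\sqrt q$. If
$\alpha>0$, put $\gamma=1/\beta$ and $\chi=0$. If $\alpha\le0$, write
$\alpha=-2\beta\sqrt q\cos\theta$ with $\theta\in(0,\pi/2]$, and put
\begin{equation}
\label{gamma}
\gamma=\frac1\beta\sum_{1\le j<\pi/\theta}q^{(j-1)/2}\,
\frac{\sin j\theta}{\sin\theta},\qquad
\chi=\begin{cases}1,&\text{if $\pi/\theta$ is an integer},\\
0,&\text{otherwise.}\end{cases}
\end{equation}
The main result of the paper is the following.

\begin{theorem}
\label{the:4}
Let $G$ be the regular tree of degree $q+1\ge3$, let \eqref{super} hold, and
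put
\[
\Theta_n=\frac{N_n}{n}-\gamma\log n-\chi\gamma\log\log n .
\]
\begin{enumerate}
\item[(a)] The diffusion limit holds if and only if $\Theta_n\to-\infty$.
\item[(b)] If $\Theta_n$ is bounded, then there are $0<T_1<T_2<\infty$ such
that the diffusion limit holds on $[0,T_1]$ and the system is saturated at
time $T_2$.
\item[(c)] If $\Theta_n\to+\infty$, then the system is saturated at every
time $T>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Let $N_n/\sqrt n\to\infty$. The diffusion limit holds for all graphs of
bounded degree, all $\alpha,\beta$, and all initial conditions satisfying
\eqref{standing}, if and only if $N_n=o(n\log n)$.
\end{corollary}

\begin{proof}
If $L_n=o(\log n)$, then Theorem~\ref{the:1} applies, because
$b(r)\le(D+1)^r$. Otherwise use Theorem~\ref{the:4}(a) with $q=2$,
$\alpha=1$ and $\beta$ so large that $1/\beta<\limsup_n L_n/\log n$.
\end{proof}

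\begin{remark}
{\rm
For $\alpha=0$ the threshold on the tree is
$\beta^{-1}n(\log n+\log\log n)$. For $-\beta\sqrt q<\alpha<0$ it is
$\beta^{-2}(\beta+|\alpha|)\,n\log n$. If the sum in \eqref{gamma} has
$m\ge2$ terms, then $q^{(m-2)/2}\le\beta\gamma\le m^2q^{(m-1)/2}$. Since
$\cos\theta=\beta_{cr}/\beta$, the constant $\gamma$ diverges faster than
any power at the critical point: for fixed $\alpha<0$,
\[
\log\gamma\sim\frac{\pi\log q}{\sqrt{8(\beta/\beta_{cr}-1)}}
\qquad\text{as }\beta\downarrow\beta_{cr}.
\]
}
\end{remark}

\section{The proof of Theorem~\ref{the:1}}
\label{upper}

In all the proofs $n$ is sufficiently large, and we write $Y$ and $L$ for
$Y^n$ and $L_n$. The letters $c$ and $C$ stand for positive constants which
may change from line to line. They do not depend on $n$ or on the vertices
and the variable sets of vertices under consideration. All arguments apply
equally along a subsequence of values of $n$.

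We use the graphical construction. For $v\in V$ let $\Pi_v$ be a Poisson
point process on $\R_+^2$ of intensity $n$, and let $\Pi^-_v$ be a Poisson
point process on $\R_+$ of intensity $n$, all independent. At a point
$(t,\xi)$ of $\Pi_v$, the component $Y_v$ increases by $1/n$ if $Y_v(t-)<L$
and the mark $\xi$ is at most the \emph{birth rate} $e^{(\HH Y(t-))_v}$. At
a point of $\Pi_v^-$, called a \emph{death point}, it decreases by $1/n$ if
it is positive.

For finite $F\subset V$ let $Y^F$ be constructed in the same way on $F$,
with the components outside $F$ set to zero. For fixed $n$ only marks up to
$e^{\kappa L}$ matter. Hence, by the usual counting of paths of influence,
almost surely $Y^F_v=Y_v$ on $[0,T]$ for all sufficiently large $F$.
Therefore
\begin{equation}
\label{pn}
p_n(T):=\sup_{v}\P\Big(\sup_{t\le T}Y_v(t)>1\Big)
\le\sup_{v,F}\P\Big(\sup_{t\le T}Y^F_v(t)>1\Big).
\end{equation}

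We need three elementary facts. First, if $\Pi$ is a Poisson counting
process with a continuous mean function $n\Lambda(t)$ and
$\Lambda(T)\le\lambda$, then Doob's inequality for its exponential
martingales gives
\begin{equation}
\label{chernoff}
\P\Big(\sup_{t\le T}|\Pi(t)/n-\Lambda(t)|\ge x\Big)\le2e^{-nJ(x,\lambda)},
\end{equation}
where
$J(x,\lambda)=\sup_{y>0}\big(xy-\lambda(e^y-1-y)\big)$. For $x,\lambda>0$
this function is positive, increases in $x$, decreases in $\lambda$, and
tends to infinity as $\lambda\to0$. Second, a given vertex belongs to at
most $D^{2r}$ connected sets of $r$ vertices, as one sees by walking around
a spanning tree. Third, $b(i+j)\le b(i)b(j)$ for integers $i,j\ge0$, whence
\begin{equation}
\label{submult}
b(ar)\le b(r)^{\lceil2a\rceil}\qquad\text{for }a,r\ge1 .
\end{equation}

The first lemma reduces the diffusion limit to an estimate of $p_n(T)$. Its
proof is a localised version of the martingale argument of~\cite{PS}.

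\begin{lemma}
\label{le:local}
If $p_n(T)=O(1/n)$, then the diffusion limit holds on $[0,T]$.
\end{lemma}

\begin{proof}
Put $\hat X_v=X^n_v\wedge\sqrt n$,
$\lambda_v=\exp((\HH\hat X)_v/\sqrt n)$ and
$\Sigma_v=\sum_{u\in\cB(v,1)}\hat X_u$. Since $|\log\lambda_v|\le\kappa$,
\begin{equation}
\label{taylor}
\sqrt n\,|\lambda_v-1|\le C\Sigma_v,\qquad
\big|\sqrt n(\lambda_v-1)-(\HH\hat X)_v\big|\le C\Sigma_v^2/\sqrt n .
\end{equation}
Let $\sqrt n\,\tilde X_v$ be the queue with unlimited buffer which starts at
$Q^n_v(0)$, receives the points $(t,\xi)$ of $\Pi_v$ with
$\xi\le\lambda_v(t-)$, and is served at the points of $\Pi^-_v$. Then
\begin{equation}
\label{tilde}
\tilde X_v=\Gamma\Big(\psi^n_v+\sqrt n\int_0^\cdot(\lambda_v(s)-1)\,ds
+M^n_v\Big),
\end{equation}
where
\[
\psi^n_v(t)=X^n_v(0)+\frac{\Pi_v([0,t]\times[0,1])-\Pi_v^-([0,t])}{\sqrt n}
\]
and $M^n_v$ is a martingale with
$\langle M^n_v\rangle(t)=\int_0^t|\lambda_v(s)-1|\,ds\le Ct$.

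Outside an event of probability at most $(D+1)p_n(T)$, we have $Y_u\le1$ on
$[0,T]$ for all $u\in\cB(v,1)$. Then $\lambda_v$ is the true birth rate, so
$\hat X_v\le\tilde X_v$ on $[0,T]$, with equality if $\tilde X_v$ does not
exceed $N_n/\sqrt n$ there. Let
$\mu_n(t)=\sup_v\E\sup_{s\le t}\hat X_v(s)^2$, which is at most $n$. By
\eqref{taylor}, \eqref{tilde} and Doob's inequality, for $t\le T$,
\begin{align*}
\E\sup_{s\le t}\tilde X_v(s)^2&\le C+C\int_0^t\mu_n(s)\,ds,\\
\mu_n(t)&\le(D+1)np_n(T)+\sup_v\E\sup_{s\le t}\tilde X_v(s)^2 .
\end{align*}
By Gronwall's inequality, the suprema of $\hat X_v$ and $\tilde X_v$ over
$[0,T]$ are bounded in $L^2$, uniformly in $n$ and $v$. The two processes
therefore differ on $[0,T]$ with probability at most
$(D+1)p_n(T)+Cn/N_n^2$, which tends to zero. By the Cauchy--Schwarz
inequality, $\sup_v\E\sup_{t\le T}|\hat X_v(t)-\tilde X_v(t)|\to0$.

Using \eqref{taylor} again, we get
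$\E\langle M_v^n\rangle(T)\le C/\sqrt n$ and hence
\[
\sup_v\E\sup_{t\le T}\big|\tilde X_v(t)-\Phi_{\psi^n}(\hat X)_v(t)\big|
\le Cn^{-1/4}.
\]
It follows from \eqref{stable} that $\E\|\hat X-\Psi(\psi^n)\|_T\to0$.

The processes $\psi^n_v-X^n_v(0)$, $v\in V$, are independent and identically
distributed. They converge in distribution to $\sqrt2B_v$, and their suprema
over $[0,T]$ are bounded in $L^2$. Applying the Skorohod representation
independently at each vertex, we obtain versions for which
$\E\|\psi^n-X(0)-\sqrt2B\|_T\to0$. For these versions
$\E\|\Psi(\psi^n)-X\|_T\to0$ by \eqref{stable}. Finally, $X^n_v=\hat X_v$ on
$[0,T]$ with probability at least $1-p_n(T)$.
\end{proof}

Fix $T>0$ and define
\[
h(t)=\exp\big(4(e^\kappa-1)(t-T)\big),\qquad\delta=h(0),\qquad
c_T=J(\delta/32,Te^\kappa).
\]
Thus $\delta\le h\le1$ on $[0,T]$, $c_T>0$, and
\begin{equation}
\label{cT}
c_T\to\infty\quad\text{as }T\to0 .
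\end{equation}
By convexity, $e^{\kappa h}-1\le(e^\kappa-1)h=h'/4$ on $[0,T]$, so
\begin{equation}
\label{hint}
\int_0^t(e^{\kappa h(s)}-1)\,ds\le h(t)/4 .
\end{equation}
By \eqref{standing} we may assume that $Y_v(0)\le\delta/8$ for all $v$.

Call a vertex $v$ \emph{quiet} if the process
\[
\frac1n\Big(\Pi_v\big(\{(s,\xi):s\le t,\ \xi\le e^{\kappa h(s)}\}\big)
-\Pi^-_v([0,t])\Big),\qquad t\le T,
\]
stays within $\delta/16$ of its mean, which is the integral in \eqref{hint}.
By \eqref{chernoff}, a vertex fails to be quiet with probability at most
$4e^{-nc_T}$. Suppose that $v$ is quiet, $t\le T$, and the birth rate at $v$
in $Y^F$ is at most $e^{\kappa h(s)}$ at all times $s\le t$. Then
\eqref{Gamma}, the monotonicity of $\Gamma$ and \eqref{hint} give
\begin{equation}
\label{quiet}
Y^F_v(t)\le\delta/8+h(t)/4+\delta/8\le h(t)/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{the:1}(i)]
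If $\beta\le0$, then the birth rate at $v$ is at most $e^{|\alpha|Y^F_v}$.
So at a quiet vertex $Y^F_v$ never exceeds $h$, since \eqref{quiet} would
apply at the first time it did. If $G$ is finite and all vertices are quiet,
the same argument applies to the first component to exceed $h$. In both
cases $p_n(T)\le Ce^{-nc_T}$, and Lemma~\ref{le:local} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:1}(ii)]
Here $\alpha\le0$. Fix a finite $F$ and a connected $U\subset F$. Let
$\Omega_U$ be the event that $U$ is a connected component of the set of
vertices $v$ such that $Y^F_v(t)>h(t)$ for some $t\le T$. We show that
\begin{equation}
\label{peierls}
\P(\Omega_U)\le e^{-cn|U|}.
\end{equation}
Then $p_n(T)\le\sum_{r\ge1}D^{2r}e^{-cnr}$ by \eqref{pn}, and
Lemma~\ref{le:local} applies.

Take additional independent Poisson processes $\Pi'_v$, $v\in U$, of rate
$n(e^{\kappa h(t)}-1)$, and put $\Xi_v(t)=Y_v(0)+\Pi'_v([0,t])/n$. Let
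$\Omega'$ be the event that $\Xi_v\le h/2$ on $[0,T]$ for all $v\in U$. It
is independent of $\Omega_U$, and $\P(\Omega')\ge2^{-|U|}$ by
\eqref{chernoff} and \eqref{hint}.

Define a process $Z$ with values in $\{0,1/n,\dots,L\}^U$, extended by zero
outside $U$. If $Z_v<L$, then $Z_v$ increases by $1/n$ at the points
$(t,\xi)$ of $\Pi_v$ with
\[
\xi\le\exp\big(\kappa h(t)-\delta+(\HH Z(t-))_v\big).
\]
If $Z_v>0$, then $Z_v$ decreases by $1/n$ at the points of $\Pi^-_v$ and of
$\Pi'_v$. All the rates contain the common factor $ne^{\kappa h(t)}$. By
detailed balance, as in~\cite{JVS}, the distribution proportional to
\[
\exp\Big(\frac{(\HH\bx,\bx)}{2n}-\Big(\delta+\frac{\alpha}{2n}\Big)
\sum_{v\in U}x_v\Big)
\]
is invariant for $nZ$. Start $Z$ from it, independently of everything else.
Since $(\HH\bx,\bx)\le0$, this weight is at most
$\exp(-\frac34\delta\sum_vx_v)$, and it equals $1$ at $\bx=0$. Hence
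\begin{equation}
\label{expmom}
\E\exp\Big(\frac{\delta n}{2}\sum_{v\in U}Z_v(t)\Big)
\le(1-e^{-\delta/4})^{-|U|},\qquad t\le T.
\end{equation}

On $\Omega_U\cap\Omega'$ we have $Y^F_v\le Z_v+\Xi_v$ on $[0,T]$ for all
$v\in U$. Indeed, these inequalities hold at time $0$ and are preserved at
the points of $\Pi_v^-$ and $\Pi'_v$. Both sides are multiples of $1/n$, so
it remains to consider a birth of $Y^F_v$ from a state with
$Y^F_v=Z_v+\Xi_v$. In that state $Z_v\le Y^F_v<L$, and $Y^F_u\le Z_u+h$ for
every $u\sim v$, whether or not $u\in U$. Therefore
\[
(\HH Y^F)_v\le(\HH Z)_v+\beta Dh\le(\HH Z)_v+\kappa h-\delta,
\]
and $Z_v$ increases too. It follows that
\[
2^{-|U|}\P(\Omega_U)\le
\P\Big(\sup_{t\le T}Z_v(t)\ge\delta/2\text{ for all }v\in U\Big).
\]

Split $[0,T]$ into $j_0=\lceil8Te^\kappa/\delta\rceil$ equal intervals with
right endpoints $t_j$. If $Z_v$ reaches $\delta/2$, then either
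$\Pi^-_v+\Pi'_v$ has more than $n\delta/4$ points in one of the intervals,
or $Z_v(t_j)\ge\delta/4$ for some $j$. The first alternative occurs
independently for different $v$, with probability at most $e^{-cn}$. So it
occurs for at least half of the vertices of $U$ with probability at most
$2^{|U|}e^{-cn|U|/2}$. If the second alternative occurs for at least half of
them, then $\sum_vZ_v(t_j)\ge\delta|U|/(8j_0)$ for some $j$. By
\eqref{expmom}, this has probability at most $j_0C^{|U|}e^{-cn|U|}$. This
proves \eqref{peierls}.
\end{proof}

In the remaining case waves can exist, and we have to bound their speed.
Given $S\ge0$, put
\begin{equation}
\label{k}
\eta=\tfrac12\min(T,\delta e^{-\kappa}/8),\qquad\Delta=\eta e^{-S},\qquad
k=\lceil T/\Delta\rceil,
\end{equation}
and, for $0\le i<k$,
\[
I_i=(i\Delta,(i+1)\Delta],\qquad
\mathcal R_i=\bigcup_{j=0}^iI_j\times\big[0,e^{S+\kappa-(i-j)}\big].
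\]
Call $v$ \emph{good} if it is quiet and $\Pi_v(\mathcal R_i)\le n\delta/4$
for all $i<k$, and \emph{bad} otherwise. The area of $\mathcal R_i$ is at
most $2\eta e^\kappa=\min(Te^\kappa,\delta/8)$. By \eqref{chernoff},
vertices are bad independently, with probability at most
\begin{equation}
\label{epsn}
\eps_n=6ke^{-nc_T}.
\end{equation}
The next lemma is a pathwise statement, so the barriers in it may be random.

\begin{lemma}
\label{le:barrier}
Let $\beta>0$, let $F$ be finite, and let $z^0\le\dots\le z^{k-1}$ be
functions from $V$ to $[0,L]$ such that $z^0_v=L$ for every bad $v\in F$.
Suppose that whenever $z^i_v<L$ we have $(\HH z^i)_v\le S$ and, if $i\ge1$,
at least one of the following holds:
\begin{enumerate}
\item[(B1)] $z^{i-1}$ vanishes on $\cB(v,1)$;
\item[(B2)] $z^i_v\ge z^{i-1}_v+1$;
\item[(B3)] $z^i_v=z^{i-1}_v$ and $(\HH z^i)_v\ge(\HH z^{i-1})_v+1$.
\end{enumerate}
Then $Y^F_v(t)\le z^i_v+h(t)$ for all $v$, all $i<k$ and all
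$t\in I_i\cap[0,T]$.
\end{lemma}

\begin{proof}
Suppose not. The bound is nondecreasing in time and $Y^F$ has finitely many
jumps, so there is a first violation. It is caused by a birth at some
$v\in F$ at some time $\tau\in I_i$. Then $z^i_v<L$, so $v$ is good.

Let $j\in\{0,\dots,i\}$ be the least index such that (B3) holds at $v$ for
all the indices $j+1,\dots,i$. Then $z^j_v=\dots=z^i_v$. We claim that
\begin{equation}
\label{start}
Y^F_v(j\Delta)\le z^i_v+h(\tau)/2 .
\end{equation}
For $j=0$ this follows from $Y_v(0)\le\delta/8$. For $j\ge1$, either (B1) or
(B2) holds for the index $j$. Under (B1), all components in $\cB(v,1)$ are
at most $h$ on $[0,j\Delta]$, and \eqref{quiet} applies. Under (B2),
$Y^F_v(j\Delta)\le z^{j-1}_v+1\le z^i_v$. This proves \eqref{start}.

Let $j\le l\le i$, and consider a birth at $v$ at a time $t\in I_l$,
$t\le\tau$, with $Y^F_v(t-)\ge z^i_v$. Then $|Y^F_v(t-)-z^l_v|\le1$ and
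$Y^F_u(t-)\le z^l_u+1$ for $u\sim v$. By (B3),
\[
(\HH Y^F(t-))_v\le(\HH z^l)_v+\kappa\le S+\kappa-(i-l).
\]
So every such birth uses a point of $\Pi_v$ in $\mathcal R_i$, and there are
at most $n\delta/4$ of them. Together with \eqref{start} this gives
\[
Y^F_v(\tau)\le z^i_v+h(\tau)/2+1/n+\delta/4\le z^i_v+h(\tau),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:1}(iii)]
By (i) we may assume that $G$ is infinite, so that $b(r)\ge r$. Take
$S=\beta DL$. Let $z^i_v=L$ if $v$ is within distance $i$ of a bad vertex of
$F$, and $z_v^i=0$ otherwise. If $z^i_v=0$, then $(\HH z^i)_v\le S$, and
(B1) holds when $i\ge1$. By Lemma~\ref{le:barrier}, $Y^F_v$ can exceed $1$
on $[0,T]$ only if $\cB(v,k)$ contains a bad vertex. Thus
\begin{equation}
\label{general}
p_n(T)\le b(k)\eps_n\le6\,b(k)^2e^{-nc_T},\qquad
k=\big\lceil(T/\eta)e^{\beta DL}\big\rceil .
\end{equation}
By \eqref{submult} and the hypothesis, $\log b(k)=o(n)$, and
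Lemma~\ref{le:local} applies.
\end{proof}

\section{The proofs of Theorems~\ref{the:2} and~\ref{the:3}}
\label{lower}

In the lemmas of this section $G$ is infinite and vertex-transitive,
\eqref{super} holds, and $L_n\to\infty$. Put $\ell=\lfloor L\rfloor-2$.

By \eqref{super}, some finite connected induced subgraph has a principal
eigenvalue $\nu_0$ with $\mu:=\alpha+\beta\nu_0>0$. Normalise its positive
eigenvector to have maximum $1$. Moving this subgraph by automorphisms, we
obtain for each $v\in V$ a connected set $F_v\ni v$ and a function $f^v$,
vanishing outside $F_v$, such that
\begin{equation}
\label{perron}
f^v_v=1,\qquad f_*\le f^v_u\le1\quad\text{and}\quad
(\HH f^v)_u=\mu f^v_u\quad\text{for }u\in F_v .
\end{equation}
Neither $f_*>0$ nor $|F_v|$ depends on $v$.

We first estimate the probability that a wave starts at a given place. Given
$t_1>0$ and an integer $r_0\ge1$, a \emph{seed event} at $v$ is an event
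which is determined by the Poisson processes of the vertices of $F_v$ up to
time $t_1$, and on which
\[
Y_u(t_1)\ge r_0f^v_u+1\qquad\text{for all }u\in F_v .
\]

\begin{lemma}
\label{le:seed}
{\rm(a)} For all $t_1$ and $r_0$ there is $\rho<\infty$ such that, for large
$n$, every vertex has a seed event of probability at least $e^{-\rho n}$.

{\rm(b)} For every $\rho>0$ there is $t_*<\infty$ such that, for every
$r_0$, the same conclusion holds with some $t_1\le t_*$ not depending on
$n$.
\end{lemma}

\begin{proof}
Given $y_0,t_0>0$, let $\Omega_0$ be the event that each $u\in F_v$ has no
death points in $[0,t_0]$ and at least $ny_0$ points of $\Pi_u$ in
$[0,t_0]\times[0,e^{-|\alpha|y_0}]$. While $Y_u<y_0$, the birth rate at $u$
is at least $e^{-|\alpha|y_0}$. So on $\Omega_0$ we have $Y_u(t_0)\ge y_0$
for $u\in F_v$. A Poisson process of intensity $n$ is a superposition of $n$
independent processes of unit intensity, so $\P(\Omega_0)\ge e^{-\rho n}$
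for some finite $\rho=\rho(y_0,t_0)$. Taking $y_0=r_0+1$ and $t_0=t_1$
proves (a).

For (b), put $t_0=2y_0e^{|\alpha|y_0}$ and choose $y_0\in(0,1)$ so small
that $|F_v|t_0<\rho$. By the law of large numbers,
$\P(\Omega_0)=(1-o(1))e^{-n|F_v|t_0}$. Let $a=\mu f_*/2$, and let $r(t)$
solve
\[
r'=e^{ar}-1,\qquad r(t_0)=y_0 .
\]
This solution blows up at a finite time $t_*$. Define $t_1<t_*$ by
$r(t_1)=r_0+2/f_*$, and put $\eps=\min(1,ay_0/\kappa)$. The processes
\[
\psi_u(t)=\frac1n\Big(\Pi_u\big(\{(s,\xi):t_0<s\le t,\ \xi\le
e^{ar(s)}\}\big)-\Pi^-_u((t_0,t])\Big),\qquad u\in F_v,
\]
have mean $r(t)-y_0$. Let $\Omega_1$ be the event that all of them stay
within $\eps/4$ of this mean on $[t_0,t_1]$. It is independent of
$\Omega_0$, and $\P(\Omega_1)\to1$ by \eqref{chernoff}. To see that
$\Omega_0\cap\Omega_1$ is a seed event, it suffices to show that on it
\[
Y_u(t)>r(t)f^v_u-\eps\qquad\text{for all }u\in F_v,\ t\in[t_0,t_1].
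\]

Suppose that this first fails at time $\tau$ and vertex $u$. Let $\sigma$ be
the supremum of the times $t\in[t_0,\tau]$ with $Y_u(t)\ge r(t)f^v_u$; the
time $t_0$ is one of them. Then $Y_u(\sigma)\ge r(\sigma)f^v_u-1/n$. For
$t\in(\sigma,\tau]$ we have $Y_u(t-)\le r(t)f^v_u<L$, and
$Y(t-)\ge r(t)f^v-\eps$ at all vertices. By \eqref{perron},
\[
(\HH Y(t-))_u\ge\mu f_*r(t)-\kappa\eps\ge ar(t).
\]
Consequently,
\[
Y_u(\tau)-Y_u(\sigma)\ge\psi_u(\tau)-\psi_u(\sigma)
\ge(r(\tau)-r(\sigma))f^v_u-\eps/2 .
\]
Thus $Y_u(\tau)\ge r(\tau)f^v_u-\eps/2-1/n$, a contradiction.
\end{proof}

The growth of a seed is described by a deterministic object. A
\emph{ladder from $z^0$ to a vertex $v$} is a sequence $z^0,\dots,z^K$,
$K\ge1$, of finitely supported functions $V\to\{0,1,\dots,\ell\}$ such that
$z^{i+1}=z^i+\be_{u_i}$ for some vertices $u_i$, and the last step raises
the value at $v$ to $\ell$. Its \emph{support} is the support of $z^K$, and
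its \emph{cost} is
\[
\cT=\sum_{i=0}^{K-1}\exp\big(-(\HH z^i)_{u_i}\big).
\]
Put $C_1=4e^{3|\alpha|}$. Let $(\mathcal F_t)$ be the filtration of the
Poisson processes.

\begin{lemma}
\label{le:ladder}
Consider a ladder from $z^0$ to $v$ with support $U$ and cost $\cT$, and a
finite stopping time $\sigma$. There is a stopping time $\sigma'\ge\sigma$
such that $\sigma'-\sigma$ is independent of $\mathcal F_\sigma$, has mean
$C_1\cT$, and has variance at most $(C_1\cT)^2/n$. Moreover, on the event
that $Y_u(\sigma)\ge z^0_u+1$ for all $u$ in the support of $z^0$,
\[
\P\big(Y_v(\sigma')<\ell+1\mid\mathcal F_\sigma\big)\le2|U|(C_1\cT)^2 .
\]
\end{lemma}

\begin{proof}
Put $\sigma_0=\sigma$. Let $\sigma_{i+1}$ be the time of the $4n$-th point
of $\Pi_{u_i}$ after $\sigma_i$ with mark at most
$\exp((\HH z^i)_{u_i}-3|\alpha|)$, and let $\sigma'=\sigma_K$. The
increments are independent gamma variables with shape parameter $4n$ and
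means $C_1\exp(-(\HH z^i)_{u_i})$. This gives the mean and the variance.

The increments are independent of $\mathcal F_\sigma$ and of the death
points after $\sigma$. So the number $\zeta$ of death points of a given
vertex in $(\sigma,\sigma']$ satisfies
\[
\P(\zeta>n\mid\mathcal F_\sigma)\le n^{-2}\E\,\zeta(\zeta-1)
=\E(\sigma'-\sigma)^2\le2(C_1\cT)^2 .
\]
Suppose that the condition at time $\sigma$ holds and that no vertex of $U$
has more than $n$ death points in $(\sigma,\sigma']$. We show by induction
that $Y\ge z^i$ on $[\sigma_i,\sigma']$. This is clear for $i=0$. Assume it
for some $i<K$, and let $u=u_i$.

If $Y_u$ stayed below $z^i_u+3$ on $[\sigma_i,\sigma_{i+1}]$, then it would
stay below $L$, and each of the $4n$ points would cause a birth. This would
give $Y_u(\sigma_{i+1})\ge z^i_u+4-1$, a contradiction. So $Y_u$ is at least
$z^i_u+3=z^{i+1}_u+2$ at some time in this interval, and hence
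$Y_u\ge z^{i+1}_u+1$ on $[\sigma_{i+1},\sigma']$. This completes the
induction. The last step gives $Y_v(\sigma')\ge\ell+1$.
\end{proof}

\begin{lemma}
\label{le:exist}
{\rm(a)} For every $v$ and every integer $1\le r_0<\ell$, there is a ladder
from $\lfloor r_0f^v\rfloor$ to $v$ with support in $F_v$ and cost at most
$Ce^{-cr_0}$, where $c$ and $C$ do not depend on $r_0$.

{\rm(b)} There is $s=s(G,\alpha,\beta)>0$ such that, for large $L$ and all
$p\sim v$, there is a ladder from $\ell\be_p$ to $v$ with support in
$F_v\cup\{p\}$ and cost at most $e^{-sL}$.
\end{lemma}

\begin{proof}
(a) For $r=r_0,\dots,\ell-1$, pass from $\lfloor rf^v\rfloor$ to
$\lfloor(r+1)f^v\rfloor$ one vertex at a time, raising $v$ last. Each vertex
is raised at most once in such a round, and every function $z$ in the round
is within $1$ of $rf^v$. By \eqref{perron}, $(\HH z)_u\ge\mu f_*r-\kappa$ on
$F_v$. The cost is at most $|F_v|\sum_{r\ge r_0}e^{\kappa-\mu f_*r}$.

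(b) List the connected set $F_v\cup\{p\}$ as $v_0=p,v_1,\dots,v_j$, so that
each vertex after the first has a neighbour earlier in the list. Put
$\eps=\beta/(2|\alpha|+2\beta)\le1/2$. For $i=1,\dots,j$ in turn, raise the
value at $v_i$ from $0$ to $\lceil\eps^i\ell\rceil$. Before each of these
steps,
\[
(\HH z)_{v_i}\ge\beta\eps^{i-1}\ell-|\alpha|\eps^i\ell
\ge\beta\eps^j\ell/2 .
\]
The resulting function $z^*$ satisfies $z^*\ge r_0f^v$ with
$r_0=\lceil\eps^j\ell\rceil$, and $z^*_v<\ell$.

Let $(z^i)$ be the ladder from (a) for this $r_0$, and continue with the
functions $z^*\vee z^i$, omitting repetitions. When this sequence increases
at $u$, the functions $z^*\vee z^i$ and $z^i$ agree at $u$. Since $\beta>0$,
it follows that $(\HH(z^*\vee z^i))_u\ge(\HH z^i)_u$. The total cost is thus
at most $C\ell e^{-c\ell}$, and we take $s=c/2$.
\end{proof}

\begin{lemma}
\label{le:wave}
Suppose that for all $p\sim v$ there is a ladder from $\ell\be_p$ to $v$
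with support of size at most $C$ and cost at most $1/s_n$. If
$\liminf_nn^{-1}\log b(s_n)$ is positive, then the system is saturated at
some finite time. If it is infinite, then the system is saturated at every
time $T>0$.
\end{lemma}

\begin{proof}
Note that $s_n\to\infty$. Fix a vertex $o$ and a large integer $r_0$.

For the first assertion, put $\eps=1$, choose $\rho>0$ smaller than the
lower limit, take $t_*$ and $t_1$ from Lemma~\ref{le:seed}(b), and let
$T=t_*+4C_1$. For the second assertion, given $T$, put $t_1=T/2$ and
$\eps=\min(1,T/(8C_1))$, and take $\rho$ from Lemma~\ref{le:seed}(a). In
both cases $T$ and $\eps$ do not depend on $r_0$, we have
$t_1+4C_1\eps\le T$, and
\[
b(\eps s_n)e^{-\rho n}\to\infty .
\]
In the second case this follows from \eqref{submult}.

The ball $\cB(o,\eps s_n)$ contains at least $c\,b(\eps s_n)$ vertices $v$
with pairwise disjoint sets $F_v$. Their seed events are independent, so
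with probability tending to one at least one of them occurs. Condition on
$\mathcal F_{t_1}$, and choose such a $v$ by a fixed rule.

Starting at time $t_1$, apply Lemma~\ref{le:ladder} to the ladder of
Lemma~\ref{le:exist}(a), and then successively to the assumed ladders along
a shortest path from $v$ to $o$. For large $r_0$ the total cost is at most
$Ce^{-cr_0}+\eps\le2\eps$. By Chebyshev's inequality, the total duration
exceeds $4C_1\eps$ with probability at most $1/n$. The probability that one
of the ladders fails is at most $Ce^{-cr_0}+C/s_n$. If none fails, then
$Y_o\ge\ell+1\ge L-2$ at the end. Letting $n\to\infty$ and then
$r_0\to\infty$, we obtain
\[
\P\Big(\sup_{t\le T}Y_o(t)\ge L-2\Big)\to1 .
\]
With probability tending to one, $o$ has at most $2nT$ death points in
$[0,T]$. Hence $\P(Y_o(T)\ge L-2-2T)\to1$, which gives saturation because
$L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:2}]
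Take $s$ from Lemma~\ref{le:exist}(b). The hypothesis forces $L_n\to\infty$,
so Lemma~\ref{le:wave} applies with $s_n=e^{sL_n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:3}]
We have $r\le b(r)\le Cr^d$ for $r\ge1$. If $L_n=o(n)$, then
Theorem~\ref{the:1}(iii) applies. Since $\log b(e^{sL_n})\ge sL_n$,
Theorem~\ref{the:2} gives (c) and the saturation in (b). Applied along a
subsequence on which $L_n/n$ is bounded away from zero, it also gives the
necessity in (a).

It remains to find $T_1$. For $k$ as in \eqref{general},
\[
\limsup_nn^{-1}\log b(k)\le d\beta D\limsup_nL_n/n,
\]
and the right side does not depend on $T$. By \eqref{cT} and
\eqref{general}, $p_n(T)$ decays exponentially if $T$ is small enough.
Lemma~\ref{le:local} completes the proof.
\end{proof}

\section{The proof of Theorem~\ref{the:4}}
\label{tree}

Here $D=q+1$. We show that the speed of a wave is of order
\[
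\sigma_n=e^{L_n/\gamma}/L_n^{\chi}.
\]
A single profile provides both bounds. Define
\begin{equation}
\label{rec}
g_0=0,\qquad g_1=1/\beta,\qquad
\beta g_{j+1}+\alpha g_j+\beta qg_{j-1}=0\quad(j\ge1),
\end{equation}
and let $m\ge1$ be the least index with $g_{m+1}\le0$. If $\alpha>0$, then
$m=1$ and $g_2<0$. If $\alpha\le0$, then
$g_j=\beta^{-1}q^{(j-1)/2}\sin j\theta/\sin\theta$ and
$m=\lceil\pi/\theta\rceil-1$. In both cases $g_1,\dots,g_m$ are positive,
\[
\gamma=g_1+\dots+g_m,\qquad\text{and}\qquad
\chi=1\text{ if and only if }g_{m+1}=0 .
\]
Let $w:\R\to[0,\gamma]$ be the continuous function which equals $0$ on
$(-\infty,0]$, has slope $g_j$ on $[j-1,j]$ for $1\le j\le m$, and equals
$\gamma$ on $[m,\infty)$. Then
\begin{equation}
\label{profile}
\beta w(x+1)+\alpha w(x)+\beta qw(x-1)=
\begin{cases}
0,&x\le-1,\\
1+x,&-1\le x\le0,\\
1,&0\le x\le m-1+\chi .
\end{cases}
\end{equation}
The first two lines are immediate. For the third, note that by \eqref{rec}
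the left side has zero slope on $[j-1,j]$ for $1\le j\le m-1+\chi$.

\begin{lemma}
\label{le:treeup}
Suppose that $L_n\to\infty$. If $\sigma_n=o(n)$, then the diffusion limit
holds. If $\sigma_n=O(n)$, then it holds on $[0,T]$ for some $T>0$.
\end{lemma}

\begin{proof}
Take $S=L/\gamma$ in \eqref{k}, and let $g_*=\min(1,g_1,\dots,g_m)$. Put
$M=1$ if $\chi=0$, and $M=\lfloor g_*S\rfloor$ if $\chi=1$. In both cases
$1\le M\le g_*S$ for large $n$. Let
\[
R=m+2+\lceil k/M\rceil .
\]

Fix a finite $F$. Start with the one-point sets formed by the bad vertices
of $F$. As long as two of the sets are at distance at most $2R$, replace
them by their union together with a shortest path between them. This ends
with finitely many subtrees at pairwise distances greater than $2R$. A
subtree which was formed from $j$ bad vertices has at most $2Rj$ vertices.
Let $\cK$ be the union of the subtrees, and define
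\[
x^i_v=m+\frac iM-\dist(v,\cK),\qquad z^i_v=Sw(x^i_v),\qquad0\le i<k,
\]
with $z^i=0$ if $\cK$ is empty.

We check the conditions of Lemma~\ref{le:barrier}. The functions $z^i$
increase with $i$ and equal $L$ on $\cK$. Suppose that $z^i_v<L$, and write
$x=x^i_v$. Then $x<m$ and $v\notin\cK$. Moreover $x\le m-1+\chi$, because
$x$ is an integer when $\chi=0$.

If $x\le-1$, then $z^i$ vanishes on $\cB(v,1)$. So $(\HH z^i)_v=0$, and (B1)
holds when $i\ge1$. Let $x>-1$. Then every vertex of $\cB(v,1)$ is within
distance $R$ of one and the same subtree, and is farther than $R$ from the
others. Thus one neighbour of $v$ is one step closer to $\cK$, and the other
$q$ neighbours are one step farther. Hence, for each $l$, $(\HH z^l)_v$ is
$S$ times the left side of \eqref{profile} at $x^l_v$. In particular
$(\HH z^i)_v\le S$. Now let $i\ge1$, and recall that $x$ is a multiple of
$1/M$. If $-1<x\le0$, then $z^i_v=z^{i-1}_v=0$ and
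\[
(\HH z^i)_v-(\HH z^{i-1})_v=S/M\ge1,
\]
which is (B3). If $0<x<m$, then $z^i_v-z^{i-1}_v\ge g_*S/M\ge1$, which is
(B2).

By Lemma~\ref{le:barrier}, if $Y^F_v$ exceeds $1$ on $[0,T]$, then
$z^{k-1}_v>0$, so $\dist(v,\cK)\le R$. Join $v$ to the nearest subtree and
enlarge the result if necessary. We find that, for some $j\ge1$, the vertex
$v$ lies in a connected set of exactly $3Rj$ vertices, of which at least $j$
are bad. Counting these sets and their subsets, we get from \eqref{pn} and
\eqref{epsn} that
\[
p_n(T)\le\sum_{j\ge1}\Big((2D^2)^{3R}\,6k\,e^{-nc_T}\Big)^j .
\]
Under either hypothesis $L=O(\log n)$, so $\log k=o(n)$. Also
$R\le C(T/\eta)\sigma_n$, with $C$ independent of $T$. If $\sigma_n=o(n)$,
then $p_n(T)$ decays exponentially for every $T$. If $\sigma_n=O(n)$, the
same is true for small $T$, by \eqref{cT} and because $T/\eta=2$ for small
$T$. It remains to apply Lemma~\ref{le:local}.
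\end{proof}

\begin{lemma}
\label{le:treelow}
Suppose that $L_n\to\infty$. For all $p\sim v$ there is a ladder from
$\ell\be_p$ to $v$ with support of size at most $C$ and cost at most
$C/\sigma_n$.
\end{lemma}

\begin{proof}
For $1\le j\le m$, let $V_j$ be the set of the $q^{j-1}$ vertices at
distance $j$ from $p$ whose path to $p$ passes through $v$. In particular,
$V_1=\{v\}$. Consider integer sequences
\begin{equation}
\label{mono}
\ell=y_0\ge y_1\ge\dots\ge y_m\ge y_{m+1}=0 .
\end{equation}
Such a sequence represents the function $z$ which equals $\ell$ at $p$,
$y_j$ on $V_j$, and zero elsewhere. On $V_j$ the value of $\HH z$ is
\[
a_j(y)=\beta y_{j-1}+\alpha y_j+\beta qy_{j+1}.
\]
For any real sequence $y$ with $y_{m+1}=0$, collecting the coefficients and
using \eqref{rec} gives
\begin{equation}
\label{dual}
\sum_{j=1}^mg_ja_j(y)=y_0+\beta|g_{m+1}|\,y_m .
\end{equation}
Hence $a(y):=\max_{1\le j\le m}a_j(y)$ is at least $\ell/\gamma$ for every
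sequence \eqref{mono}.

Start from $y_1=\dots=y_m=0$. As long as $y_1<\ell$, take the least $j$ with
$a_j(y)=a(y)$ and increase $y_j$ by one. This preserves \eqref{mono}.
Indeed, if $j\ge2$ and $y_j=y_{j-1}$, then \eqref{mono} gives
$a_{j-1}(y)\ge a_j(y)$, contrary to the choice of $j$. Each round increases
$y_1+\dots+y_m$ by one, so we reach $y_1=\ell$ after at most $m\ell$ rounds.

Carry out each round by raising the vertices of $V_j$ one at a time. They
are pairwise non-adjacent, so the round costs at most $q^{m-1}e^{-a(y)}$. We
obtain a ladder from $\ell\be_p$ to $v$ with cost at most
$C\ell e^{-\ell/\gamma}$. This proves the lemma when $\chi=1$.

Let $\chi=0$, so that $g_{m+1}\ne0$. We show that the factor $\ell$ can be
removed. Put $y^*_j=(\ell/\gamma)w(m-j)$ for $0\le j\le m+1$. By
\eqref{profile}, $a_j(y^*)=\ell/\gamma$ for $1\le j\le m$. For a sequence
\eqref{mono}, the difference $\zeta=y-y^*$ therefore satisfies
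$a(y)=\ell/\gamma+a(\zeta)$, and it belongs to the closed cone
\[
\{\zeta\in\R^{m+2}:\ \zeta_0=\zeta_{m+1}=0,\ \zeta_m\ge0\}.
\]
If $\zeta$ lies in this cone and $a(\zeta)\le0$, then \eqref{dual} forces
$\zeta_m=0$ and $a_j(\zeta)=0$ for all $j$. Solving these equations
backwards from $\zeta_{m+1}=\zeta_m=0$ gives $\zeta=0$. By compactness and
homogeneity, $a(\zeta)\ge c\sum_j|\zeta_j|$ on the cone.

After $i$ rounds we have $y_1+\dots+y_m=i$. Hence
$a(y)\ge\ell/\gamma+c|i-i^*|$, where $i^*=y^*_1+\dots+y^*_m$. The cost of
the ladder is at most
\[
q^{m-1}e^{-\ell/\gamma}\sum_{i\ge0}e^{-c|i-i^*|}\le Ce^{-\ell/\gamma},
\]
as required.
\end{proof}

We can now finish the proof of Theorem~\ref{the:4}. Along a subsequence on
which $L_n$ is bounded, we have $\Theta_n\to-\infty$, and the diffusion
limit holds by Theorem~\ref{the:1}(iii). So, passing to subsequences, we may
assume that $L_n\to\infty$.

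For $x\ge2\gamma$, the derivative of $x/\gamma-\chi\log x$ lies between
$1/(2\gamma)$ and $1/\gamma$. The value of this function at
$x=\gamma\log n+\chi\gamma\log\log n$ is $\log n+O(1)$. Hence
$\log(\sigma_n/n)$ tends to $-\infty$, is bounded, or tends to $+\infty$
exactly when $\Theta_n$ does so.

Lemma~\ref{le:treeup} now gives the sufficiency in (a) and the time $T_1$ in
(b). By Lemma~\ref{le:treelow}, Lemma~\ref{le:wave} applies with
$s_n=\sigma_n/C$. Since $\log b(r)\ge\lfloor r\rfloor\log q$, this gives (c)
and the time $T_2$ in (b). Finally, if $\Theta_n$ does not tend to
$-\infty$, then the hypothesis of (b) or of (c) holds along a subsequence,
so the diffusion limit fails. The theorem is proved.

\section{Open problem}
\label{problem}

Inside the critical windows, parts (b) of Theorems~\ref{the:3}
and~\ref{the:4} show that the diffusion approximation is valid at first and
breaks down later. They do not say what happens between $T_1$ and $T_2$. The
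exponential rate of the probability of starting a wave should decrease
strictly with the time allowed, which suggests an abrupt change.

\begin{conjecture}
Let \eqref{super} hold. Suppose that either $G=\Z^d$ and $N_n/n^2$ has a
finite positive limit, or $G$ is a regular tree of degree at least three and
$\Theta_n$ has a finite limit. Then there is $T_*\in(0,\infty)$ such that
the diffusion limit holds on $[0,T]$ for every $T<T_*$, and the system is
saturated at every time $T>T_*$.
\end{conjecture}

Identifying $T_*$ would require the exact large deviation cost of starting a
wave, which Lemma~\ref{le:seed} only bounds, and sharper estimates of the
speed. On $\Z^d$ with $d\ge2$, a vertex can have several full neighbours, so
we expect the speed to involve a recursion over the dimension, as
in~\cite{CM}.

\end{document}
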